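\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathscr F}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}

\title{\Large Minimax and Efficient Estimation of One-Factor Bergomi Models from Noisy Option Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In a forward variance model of Bergomi type, a kernel $k$ describes how a volatility shock is passed on to each maturity. Volatility is rough when $k(x)$ behaves like $x^{H-1/2}$ at the origin with $H<1/2$, as in \cite{BFG}. Whether market data follow a power law down to the shortest maturities is disputed \cite{GE}. Fitting an exact power law cannot settle the matter, because the fitted exponent reflects the shape of the kernel at all maturities. One would like to know how accurately option prices, errors included, determine $k$ and its exponent at the origin without a parametric form, and what the best procedure is when such a form is given.

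For $n$ observations of the underlying price in a fractional volatility model, the minimax rate for $H$ is $n^{-1/(4H+2)}$ \cite{CHLRS}. A consistent estimator of $H$ from short-dated options, valid for very general dynamics, is given in \cite{CT}. Noisy option panels with a finite-dimensional state are treated parametrically in \cite{AFT}. For a two-factor model with exponential loadings and exact data, \cite{FGH} shows that observing more maturities than Brownian motions allows the latter to be eliminated, which accelerates estimation. Observation noise usually has the opposite effect: it lowers the rate for a diffusion coefficient to $n^{-1/4}$ \cite{GJ}.

The model studied here is
\[
 \frac{dV_t^u}{V_t^u}=k(u-t)\,dW_t,\qquad V_0^u=v(u),\qquad I_t^T=\int_t^TV_t^u\,du .
\]
The cumulative forward variance $I_t^T$ is the price of a portfolio of options expiring at $T$ \cite{BN}. Fukasawa and Tomita \cite{FT} introduced the problem of estimating $k$ from the values of $I$ at $n$ dates and $d$ maturities. Tomita \cite{To}, whose paper is our starting point, extended the theory to singular kernels. He takes logarithms of differences between neighbouring maturities and obtains a $\sqrt n$-consistent, asymptotically normal estimator from a marginal composite likelihood. The theorems of both papers assume a parametric kernel and exact observations, and they include no lower bound. Exactness is essential to the contrast of \cite{To}. A difference between neighbouring maturities has size $1/d$, so under errors of fixed size it need not even be positive.

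We consider the observations
\[
 Y_{ij}=I_{t_i}^{T_j}(1+\sigma\xi_{ij}),\qquad N=nd,
\]
where the relative errors are independent, $\sigma>0$ is fixed, and both $k$ and $v$ are unknown. Our estimators do not use quadratic variation. They rest on the identity
\begin{equation}\label{eq:intro}
 -\iint\partial_t[\psi(t)\phi(u-t)]\log V_t^u\,dt\,du
 =\int\phi k\int\psi\,dW-\frac12\int\phi k^2\int\psi ,
\end{equation}
valid for test functions $\psi,\phi$. If $\int\psi=0$, the Brownian factor cancels in ratios, which reveals the shape of $k$. The last term is imposed by absence of arbitrage, and it then reveals the scale.

There are two obstacles. First, the left side of \eqref{eq:intro} is nonlinear in a derivative of the observed surface, and this surface has only Brownian regularity in time. We remove the resulting bias by undersmoothing and a generalized jackknife \cite{SGO}; related corrections are used in \cite{DJ,LLX}. Second, the test functions must be chosen so that no information is lost. For the roughness, we use long maturities to guess the signs of the Brownian shocks and short maturities to measure their effect. For parametric efficiency, we prove that identities of the type \eqref{eq:intro} exhaust the orthogonal complement of the nuisance directions.

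Our results assume that $v$ has $\beta\ge2$ continuous derivatives and that the grids are uniform, with $d\asymp n^\gamma$ and $1/(2\beta-1)<\gamma<\beta/(\beta+1)$. The choice $d\asymp\sqrt n$ is always allowed.
\begin{enumerate}
\item[(i)] If $k(x)=x^{H-1/2}L(x)$ with an unknown positive $L\in C^\beta[0,1]$, and $H\le1/2$ is bounded away from zero, the minimax rate for $H$ is $N^{-\beta/(2\beta+2H+1)}$.
\item[(ii)] In the same class, the minimax $L^2$ rate for $k$ is $N^{-\beta/(2\beta+3)}$ on a compact subinterval of $(0,1)$ over which the oscillation of $k$ is bounded below.
\item[(iii)] In a regular parametric family with nonconstant kernel, such as rough Bergomi, and for $\beta\ge6$, an explicit estimator is asymptotically mixed normal at rate $\sqrt{nd}$. It attains the local asymptotic minimax bound, constant included.
\end{enumerate}
The upper bounds hold for every error law with finite moments. The lower bounds are proved for gamma errors. We need more smoothness and a more special grid than \cite{To}. In return, the noisy panel gives faster rates than were obtained there from exact data. For example, if $d\asymp\sqrt n$ and $L,v$ are unknown $C^2$ functions, the error for $H$ is of order $n^{-3/(5+2H)}$, which is $o(n^{-1/2})$ for every $H<1/2$.

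\section{Notation and assumptions}

Let $W$ be a Brownian motion with respect to a filtration $(\F_t)_{0\le t\le1}$. We fix an integer $\beta\ge2$ and numbers $R\ge2$ and $H_-\in(0,1/2)$. Put $\T=\{(t,u):0<t<u<1\}$, and write $x=u-t$ for the lag. The norm and inner product of $L^2(\T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $|\cdot|_p$ for the norm of $L^p(P)$, and $\|f\|_{C^\beta}=\max_{i\le\beta}\sup_{[0,1]}|f^{(i)}|$.

The constants $c,C>0$ may change from line to line and may depend on $p$. They, and the $O_P$ terms in Appendices B and C, are uniform over the parameter classes. Estimates are asserted for large $N$. An estimator is set to zero when its definition fails.

\subsection{Observation scheme}

\begin{hyp}\label{O}
Let $t_i=i/n$, $T_j=j/d$ and $N=nd$. We observe
\[
 Y_{ij}=I_{t_i}^{T_j}(1+\sigma\xi_{ij}),\qquad 0\le t_i<T_j\le1 .
\]
The $\xi_{ij}$ are i.i.d.\ and independent of $\F_1$. Their law is fixed and has mean zero, variance one and moments of all orders. Moreover,
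\[
 d\asymp n^\gamma,\qquad \frac1{2\beta-1}<\gamma<\frac\beta{\beta+1}.
\]
\end{hyp}

The condition on $\gamma$ will be used in the form
\begin{equation}\label{eq:mesh}
 d\ge N^{1/(2\beta)+c},\qquad n\ge N^{(\beta+1)/(2\beta+1)+c}.
\end{equation}
We speak of \emph{gamma errors} if $1+\sigma\xi_{ij}$ has the gamma law with mean one and variance $\sigma^2$. The estimators use neither $\sigma$ nor the error law.

\subsection{Assumptions on the kernel}

\begin{hyp}\label{K}
We have $k=\kappa L$, where $\|L\|_{C^\beta}\le R$ and, for some $\alpha\in[H_-,1/2]$,
\[
 |\kappa^{(i)}(x)|\le C_i\,x^{\alpha-1/2-i},\qquad i\ge0,\quad 0<x\le1 .
\]
\end{hyp}

\subsubsection{The nonparametric classes}

Let $\mathcal K$ be the class of kernels
\[
 k(x)=x^{H-1/2}L(x),\qquad H\in[H_-,1/2],\quad \|L\|_{C^\beta}\le R,\quad L\ge1/R .
\]
They satisfy Assumption~\ref{K} with $\alpha=H$. The case $H=1/2$ covers kernels that are regular at the origin. For $A=[x_-,x_+]\subset(0,1)$, fix $0<c_A\le x_-^{H_--1/2}-x_+^{H_--1/2}$ and put
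\[
 \mathcal K_A=\{k\in\mathcal K:\max_Ak-\min_Ak\ge c_A\}.
\]

\subsubsection{Additional assumptions for parametric families}

\begin{hyp}\label{P}
The set $\Theta\subset\mathbb R^q$ is compact and convex, and $\theta_0$ is an interior point. The kernels $k_\theta$ satisfy Assumption~\ref{K} with common $\alpha$ and $C_i$. In addition:
\begin{enumerate}
\item[(i)] $k_\theta\ge c$ and $|\partial_x\log k_\theta(x)|\le(1/2-\alpha)/x+C$ on $\Theta\times(0,1]$.
\item[(ii)] $k_\theta(x)$ is twice differentiable in $\theta$ near $\Theta$, with derivatives continuous in $(\theta,x)$. For every $\varepsilon>0$, $|\nabla_\theta\log k_\theta(x)|+|\nabla^2_\theta\log k_\theta(x)|\le C_\varepsilon x^{-\varepsilon}$ on $\Theta\times(0,1]$.
\item[(iii)] $k_\theta=k_{\theta_0}$ only for $\theta=\theta_0$, and the components of $\nabla_\theta k_{\theta_0}$ are linearly independent.
\item[(iv)] $k_{\theta_0}$ is not constant.
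\end{enumerate}
\end{hyp}

Conditions (i)--(iii) are taken from \cite{To}. Examples, on suitable compact parameter sets, are $\eta x^{H-1/2}$, $\eta x^{H-1/2}e^{-\lambda x}$, $\eta e^{-\lambda x}$ and $\eta(x+x_0)^{H-1/2}$, with $H_-\le H<1/2$ and $\eta,\lambda,x_0>0$.

\subsection{The forward variance model}

\begin{hyp}\label{V}
The initial curve is deterministic and belongs to $\mathcal V=\{v:\|\log v\|_{C^\beta}\le R\}$.
\end{hyp}

We set $V_t^u=e^{X(t,u)}$ and $I_t^T=\int_t^TV_t^udu$, where
\[
 X(t,u)=\log v(u)+\int_0^tk(u-s)\,dW_s-\frac12\int_0^tk(u-s)^2ds .
\]
We use the version of $X$ given by Lemma~\ref{lem:field}. Assumptions~\ref{O}, \ref{K} and \ref{V} are in force from now on.

\section{Statement of results}

\subsection{A pathwise identity}

\begin{pro}\label{pro:identity}
Almost surely, for all $G\in C_c^\infty(\T)$,
\begin{equation}\label{eq:identity}
 -\langle\partial_tG,X\rangle=\int_0^1\Big(\int_t^1G(t,u)k(u-t)\,du\Big)dW_t-\frac12\langle G,k(u-t)^2\rangle .
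\end{equation}
\end{pro}

\begin{proof}
For fixed $G$, integrate by parts in $t$ and apply the stochastic Fubini theorem. The inner integral is $\Gamma(t)=\int k(x)G(t,t+x)dx$, which is smooth and compactly supported. Hence $\int\Gamma dW=-\int\Gamma'W\,dt$. With this reading both sides are pathwise continuous in $G$, and $C_c^\infty(\T)$ is separable.
\end{proof}

For $G(t,u)=\psi(t)\phi(u-t)$ we obtain \eqref{eq:intro}. Its value is denoted by $\Lambda(\psi,\phi)$.

\subsection{Estimation of the logarithmic surface}

Fix large integers $m$ and $r\ge\beta$. Take $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,r$, and put $K_b=b^{-1}K(\cdot/b)$. Let $\ell$ be a block length, always rounded up to a multiple of $m/n$. Divide time into consecutive blocks $(t_-,t_-+\ell]$. Split the dates of each block into $m$ consecutive groups $B_1,\dots,B_m$ of equal size. For $t$ in the block, define
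\begin{align}
 \hat I_a(t,u)&=\frac m{N\ell}\sum_{t_i\in B_a}\sum_jK_b(u-T_j)Y_{ij},\qquad \hat V_a=\partial_u\hat I_a,\notag\\
 \hat X&=\frac1{m!}\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{m-|S|}|S|^m\log\Big(\frac1N\vee\frac1{|S|}\sum_{a\in S}\hat V_a\Big).\label{eq:Xhat}
\end{align}
Replacing $X$ by $\hat X$ on the left of \eqref{eq:intro} defines $\hat\Lambda(\psi,\phi)$. The estimators below are built from these quantities. Each is defined, with its tuning $(\ell,b)$, in the corresponding appendix.

\subsection{Minimax rates}

\begin{thm}[Roughness]\label{thm:H}
Suppose that Assumption~\ref{O} holds.
\begin{enumerate}
\item[(i)] There is an estimator $\hat H$, depending only on $\beta,\gamma,H_-$, such that
\[
 \lim_{C\to\infty}\limsup_{N\to\infty}\sup_{k\in\mathcal K,\,v\in\mathcal V}P\big(|\hat H-H|>CN^{-\beta/(2\beta+2H+1)}\big)=0 .
\]
\item[(ii)] For gamma errors and each $H_0\in[H_-,1/2]$, there is $c>0$ such that
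\[
 \liminf_{N\to\infty}\inf_{\tilde H}\sup_{\substack{k\in\mathcal K,\ v\equiv1\\|H-H_0|\le1/\log N}}P\big(|\tilde H-H|\ge cN^{-\beta/(2\beta+2H_0+1)}\big)\ge\frac14 .
\]
\end{enumerate}
\end{thm}

\begin{thm}[Kernel]\label{thm:k}
Suppose that Assumption~\ref{O} holds.
\begin{enumerate}
\item[(i)] There is an estimator $\hat k$ such that
\[
 \lim_{C\to\infty}\limsup_{N\to\infty}\sup_{k\in\mathcal K_A,\,v\in\mathcal V}P\big(\|\hat k-k\|_{L^2(A)}>CN^{-\beta/(2\beta+3)}\big)=0 .
\]
\item[(ii)] For gamma errors, there is $c>0$ such that
\[
 \liminf_{N\to\infty}\inf_{\tilde k}\sup_{k\in\mathcal K_A,\,v\in\mathcal V}P\big(\|\tilde k-k\|_{L^2(A)}\ge cN^{-\beta/(2\beta+3)}\big)\ge\frac18 .
\]
\end{enumerate}
\end{thm}

The infima run over all estimators. The proofs are in Appendices B and C.

\begin{rem}
Rejecting $H=1/2$ when $\hat H<1/2-N^{-\beta/(2\beta+2)}\log N$ gives a consistent test of regular against rough kernels in $\mathcal K$. It does not presuppose a power law away from the origin.
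\end{rem}

\subsection{Efficient parametric estimation}

Under Assumption~\ref{P}, let $k=k_{\theta_0}$ and $\dot k=\nabla_\theta k_{\theta_0}$. Define
\[
 \mathsf Ay(t,T)=\frac1{I_t^T}\int_t^TV_t^u\,y(t,u)\,du,\qquad
 \dot X(t,u)=\int_0^t\dot k(u-s)\big(dW_s-k(u-s)ds\big).
\]
By Lemma~\ref{lem:field} and Hardy's inequality, $\mathsf A$ is almost surely bounded on $L^2(\T)$. The field $S=\mathsf A\dot X$ is the derivative of $\log I$ in $\theta$. Perturbations of the initial curve and of the Brownian path give the directions $\mathsf Ay_{a,w}$, where
\[
 y_{a,w}(t,u)=a(u)+\int_0^tk(u-s)w(s)\,ds,\qquad a,w\ \text{polynomials}.
\]
Let $\mathcal N$ be the closure of these directions in $L^2(\T)$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Define the random matrix and the neighbourhoods
\[
 \I=\iint_\T(\Pi S)(\Pi S)^\top,\qquad
 \mathcal U_N(C)=\big\{(\theta,v'):|\theta-\theta_0|+\|\log(v'/v)\|_{C^\beta}\le CN^{-1/2}\big\}.
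\]

\begin{thm}[Efficiency]\label{thm:eff}
Suppose that Assumptions~\ref{O} and \ref{P} hold with $\beta\ge6$, and that $\|\log v\|_{C^\beta}<R$. Then $\I$ is almost surely positive definite. Let $Z$ be a standard normal vector in $\mathbb R^q$ independent of $\F_1$.
\begin{enumerate}
\item[(i)] There are estimators $\hat\theta$ and $\hat\I$, not depending on $(\theta_0,v)$, with the following property. If the data are generated by $(\theta_N,v_N)\in\mathcal U_N(C)$ for a fixed $C$, then $\hat\I\to\I$ in probability and
\[
 \sqrt{nd}\,(\hat\theta-\theta_N)\longrightarrow\sigma\I^{-1/2}Z\qquad\F_1\text{-stably in law}.
\]
\item[(ii)] For gamma errors, any estimators $\tilde\theta_N$, and any bounded, continuous, symmetric loss $\mathcal L\ge0$ with convex sublevel sets,
\[
 \lim_{C\to\infty}\liminf_{N\to\infty}\sup_{(\theta,v')\in\mathcal U_N(C)}E\,\mathcal L\big(\sqrt{nd}\,(\tilde\theta_N-\theta)\big)\ge E\,\mathcal L(\sigma\I^{-1/2}Z).
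\]
\end{enumerate}
\end{thm}

By (i), $\hat\theta$ attains the bound in (ii). The proof is in Appendix D.

\begin{rem}
The stochastic integral in $X$ is unchanged if $(k,W)$ is replaced by $(ck,W/c)$. We determine $c$ from the term $-\frac12\int k^2$, which is possible when $k^2$ is not proportional to $k$. This explains the exclusion of constant kernels in Theorems~\ref{thm:k} and \ref{thm:eff}. It also explains why even the volatility of volatility is estimated at rate $\sqrt{nd}$.
\end{rem}

\begin{rem}
Tightness and stable convergence are preserved under a fixed equivalent change of measure with $\F_1$-measurable density. At fixed parameter values, part (i) of each theorem therefore also holds under the physical measure, as do the results of \cite{To}.
\end{rem}

\appendix

\section{Auxiliary estimates}

If random variables $Z_l$ are independent and centred conditionally on some $\sigma$-field, the Marcinkiewicz--Zygmund and Minkowski inequalities give
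\begin{equation}\label{eq:MZ}
 \Big|\sum_lZ_l\Big|_p\le C\Big(\sum_l|Z_l|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}
We write $O_*(a)$ for a variable whose $L^p(P)$ norm is at most $C_pa$ for every $p$.

\begin{lem}\label{lem:field}
\begin{enumerate}
\item[(i)] There is a version of $X$ that is continuous on $\T$ and $C^1$ in $u$, and such that $X$ and $x\partial_uX$ are almost surely bounded.
\item[(ii)] $X$, $V$, $1/V$, $I_t^u/x$ and $x/I_t^u$ are $O_*(1)$. For $i=1,2$, the $L^p$-derivative $\partial_u^iX$ is $O_*(x^{\alpha-i})$. For $i=0,1$ and $t\le t'<u$,
\[
 \partial_u^iX(t',u)-\partial_u^iX(t,u)=O_*\big((t'-t)^{1/2}(u-t')^{\alpha-1/2-i}\big).
\]
\item[(iii)] If $b\le x/2$ and $u+b\le1$, there are $c_i=O_*(1)$ such that, for $|z|\le b$,
\[
 V_t^{u+z}=V_t^u+\sum_{1\le i<r}c_i(z/x)^i+O_*\big(b^\beta+(b/x)^r\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Assumption~\ref{K} gives $|k^{(i)}(x)|\le Cx^{\alpha-1/2-i}$ for $i\le2$.

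(i) For $f=k$ and $f=k'$ we use the version
\[
 \int_0^tf(u-s)dW_s=f(u)W_t+\int_0^tf'(u-s)(W_s-W_t)\,ds .
\]
Since $W$ is H\"older continuous of order $(1-\alpha)/2$, this is bounded for $f=k$ and is $O(x^{\alpha/2-1})$ for $f=k'$. The deterministic term $\int_{u-t}^uk^2$ is bounded and has $u$-derivative $O(x^{2\alpha-1})$.

(ii) The variable $X(t,u)$ is Gaussian with bounded mean and variance. This gives the first three bounds, and Jensen's inequality gives those for $I$. The derivatives and increments are Gaussian as well. Their variances are $\int_x^u(k^{(i)})^2$ and $\int_{u-t'}^{u-t}(k^{(i)})^2$, respectively. The means of the derivatives are $O(x^{2\alpha-i})$. By Cauchy--Schwarz, the means of the increments are at most a constant times their standard deviations.

(iii) Say that a function $F$ on $[-b,b]$ has size $a$ if
\[
 F(z)=F(0)+\sum_{1\le i<r}c_i(z/x)^i+O_*\big(a[b^\beta+(b/x)^r]\big),\qquad F(0),\,c_i=O_*(a).
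\]
Sizes multiply under products, since monomials of degree at least $r$ go into the remainder. Let $x\le y\le u$. By Taylor's formula, $\kappa(y+\cdot)$ has size $y^{\alpha-1/2}$, while $L(y+\cdot)$ and $\log v(u+\cdot)$ have size one. Thus $k(y+\cdot)$ and its square have sizes $y^{\alpha-1/2}$ and $y^{2\alpha-1}$. Integrating with $y=u-s$ shows that $X(t,u+\cdot)$ has size one. In particular, $\Delta(z)=X(t,u+z)-X(t,u)$ has size one and is $O_*(b/x)$. Hence
\[
 V_t^{u+z}=V_t^u\sum_{i<r}\frac{\Delta(z)^i}{i!}+O_*\big((b/x)^r\big)
\]
has size one.
\end{proof}

Let $\T(h,h')=\{(t,u)\in\T:h\le x\le h',\ u\le1-h\}$, where $h\le h'\le1$. Put
\[
 \nu=h'(N\ell b^3)^{-1/2},\qquad\rho=\ell^{1/2}h^{\alpha-1/2},\qquad\delta=\nu+\rho+b^\beta .
\]
We call the tuning \emph{admissible} if, for a fixed $c_*>0$,
\[
 \ell\le b\le hN^{-c_*},\qquad n\ell\ge N^{c_*},\qquad db\ge N^{c_*},\qquad\nu\le N^{-c_*}.
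\]
Then $\delta\le3N^{-c_*/2}$ and $1/N\le\rho^2$. We take $m,r\ge2/c_*$.

\begin{pro}\label{pro:main}
For an admissible tuning, $\hat X-X=\E_1+\E_2+\E_3=O_*(\delta)$ on $\T(h,h')$. The variables $\E_1(t,u)$ and $\E_2(t,u)$ are centred given $\F_1$. They depend only on $W$ and on those $\xi_{ij}$ for which $t_i$ lies in the block of $t$ and $|T_j-u|<b$.

Let $g$ be smooth and supported in $\T(h,h')$, and let it vanish for $t$ outside an interval of length $\tau\ge\ell$. If $|g|\le1$ and $|\partial_ug|\le\lambda/h'$ with $\lambda\ge1$, then
\begin{align*}
 \langle g,\E_1\rangle&=O_*\big(\lambda\sqrt{\tau h'/N}\big),\\
 \langle g,\E_2\rangle&=O_*\big((\delta h'/b)\sqrt{\tau h'/N}\big),\\
 \langle g,\E_3\rangle&=O_*\big(h'[\rho\sqrt{\tau\ell}+\tau\rho^2+\tau b^\beta]\big).
\end{align*}
Moreover, if $\bar g(u)$ is the average of $g(\cdot,u)$ over the block $(t_-,t_-+\ell]$ containing $t_i$, then
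\begin{equation}\label{eq:linear}
 \langle g,\E_1\rangle=\frac\sigma N\sum_{i,j}\epsilon_{ij}\xi_{ij},\qquad
 \epsilon_{ij}=-I_{t_i}^{T_j}\int K_b(u-T_j)\,\partial_u\Big(\frac{\bar g(u)}{V_{t_-}^u}\Big)du .
\end{equation}
\end{pro}

\begin{proof}
Fix $(t,u)\in\T(h,h')$ with $t\in(t_-,t_-+\ell]$. All lags $T_j-t_i$ that enter $\hat X(t,u)$ lie in $[x/2,2x]$.

We first expand $\hat V_a$. Put $w_j(u)=d^{-1}K_b'(u-T_j)$, so that $\sum|w_j|\le C/b$ and $\sum w_j^2\le C/(db^3)$. By Poisson summation and the moment conditions on $K$,
\begin{equation}\label{eq:Poisson}
 \sum_jw_j(u)\Big(\frac{T_j-u}b\Big)^i=\frac1b\big[\mathbf 1_{\{i=1\}}+O((db)^{-p})\big],\qquad0\le i\le r,
\end{equation}
for every $p$. Integrating Lemma~\ref{lem:field}(iii) in $z$ and applying \eqref{eq:Poisson} gives
\[
 \sum_jw_j(u)I_{t_i}^{T_j}=V_{t_i}^u+O_*(b^\beta+1/N).
\]
Write $y_a=\hat V_a/V_{t_-}^u-1=\mu_a+\zeta_a$ with $\mu_a=E[y_a\mid\F_1]$. Increments of $X$ within the block are $O_*(\rho)$. Therefore
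\begin{align}
 \mu_a&=\frac m{n\ell}\sum_{t_i\in B_a}\big(X(t_i,u)-X(t_-,u)\big)+O_*(\rho^2+b^\beta),\label{eq:mu}\\
 \zeta_a&=\frac{m\sigma}{n\ell V_{t_-}^u}\sum_{t_i\in B_a}\sum_jw_j(u)I_{t_i}^{T_j}\xi_{ij}=O_*(\nu),\notag
\end{align}
where we used \eqref{eq:MZ}. Given $\F_1$, the $\zeta_a$ are independent and centred.

Next we expand the logarithm. For $0\le p\le m$ we have the polarization identity
\begin{equation}\label{eq:polar}
 \frac1{m!}\sum_{S\ne\emptyset}(-1)^{m-|S|}|S|^{m-p}\Big(\sum_{a\in S}y_a\Big)^p
 =\binom mp^{-1}\sum_{a_1<\dots<a_p}y_{a_1}\cdots y_{a_p}=:U_p(y).
\end{equation}
Indeed, $|S|^{m-p}(\sum_Sy_a)^p$ is the sum of $y_{a_1}\cdots y_{a_p}$ over $(a_1,\dots,a_m)\in S^m$. Inclusion--exclusion retains only the tuples that are permutations of $1,\dots,m$.

On the event $\{\max|y_a|\le1/2,\ V_{t_-}^u\ge2/N\}$, the truncation in \eqref{eq:Xhat} is inactive and Taylor's formula applies with remainder at most $C\max|y_a|^{m+1}$. The complement has probability $O(N^{-p})$ for every $p$, and all terms involved are $O_*(\log N)$. Hence \eqref{eq:polar} gives
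\[
 \hat X=X(t_-,u)+\sum_{p=1}^m\frac{(-1)^{p-1}}pU_p(\mu+\zeta)+O_*(1/N).
\]
Define
\[
 \E_1=U_1(\zeta),\qquad\E_2=\sum_{p=2}^m\frac{(-1)^{p-1}}p\big[U_p(\mu+\zeta)-U_p(\mu)\big].
\]
Since $U_p$ is multilinear, $\E_2$ is conditionally centred, and $\E_2=O_*(\nu\delta)$. For $p\ge2$ we have $U_p(\mu)=O_*(\rho^2+b^\beta)$. By \eqref{eq:mu}, the remaining term is
\[
 \E_3=D+O_*(\rho^2+b^\beta),\qquad
 D(t,u)=\frac1{n\ell}\sum_{t_i\in(t_-,t_-+\ell]}\int_t^{t_i}k(u-s)dW_s=O_*(\rho).
\]
This proves the pointwise assertions.

Finally we integrate against $g$. The variable $\langle g,D\rangle$ is a sum of $O(\tau/\ell)$ independent centred terms, one for each block, and each is $O_*(\ell h'\rho)$. This gives the bound for $\E_3$.

For $\E_2$, cover the support of $g$ by $O(\tau h'/(\ell b))$ cells, each the product of a block and an interval $[lb,(l+1)b]$. Each cell contributes $O_*(\ell b\nu\delta)$. Cells with the same value of $l$ modulo $3$ use disjoint sets of errors. By \eqref{eq:MZ}, the total is $O_*(\nu\delta\sqrt{\tau h'\ell b})$, which is the stated bound.

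Formula \eqref{eq:linear} follows by integration by parts in $u$. At most $CN\tau h'$ of the $\epsilon_{ij}$ are nonzero. By Lemma~\ref{lem:field}(ii), each is $O_*(x(\lambda/h'+1/x))=O_*(\lambda)$, where $x=T_j-t_i$. Another application of \eqref{eq:MZ} completes the proof.
\end{proof}

We call \emph{coarse tuning} the choice
\[
 M=\lceil N^{1/(2\beta+3)}\rceil,\qquad\ell=b^\beta=M^{-\beta-1/2},\qquad h\ \text{fixed},\quad h'=1 .
\]

\begin{cor}\label{cor:coarse}
The coarse tuning is admissible. For $g$ as in Proposition~\ref{pro:main} with $\lambda=M$ and $\tau\le1$,
\[
 \langle g,\hat X-X\rangle=O_*(\tau^{1/2}M^{-\beta-1/2}).
\]
\end{cor}

\begin{proof}
We have $\ell\ge N^{-1/2}$, $b\ge N^{-1/(2\beta)}$ and $\delta\asymp\nu\asymp M^{-\beta/2+1/4+3/(4\beta)}$. With \eqref{eq:mesh} and $\beta\ge2$, this gives admissibility and $\delta/b\le CM^{7/8}$. It remains to note that $MN^{-1/2}\asymp\rho^2\asymp M^{-\beta-1/2}$.
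\end{proof}

For the lower bounds we use the following estimate. The Kullback--Leibler divergence between gamma laws of shape $\sigma^{-2}$ and means $I,I'$ is
\[
 \sigma^{-2}\big(I/I'-1-\log(I/I')\big)\le\sigma^{-2}(I'-I)^2/(II').
\]
Let $I,I'$ be two random surfaces, independent of the errors, such that $x/I$ and $x/I'$ are $O_*(1)$. Let $P,P'$ be the laws of the corresponding panels with gamma errors. Conditioning on the surfaces and using the inequalities of Pinsker, Jensen and H\"older gives
\begin{equation}\label{eq:TV}
 \mathrm{TV}(P,P')^2\le C\sum_{i,j}\bigg|\frac{{I'}_{t_i}^{T_j}-I_{t_i}^{T_j}}{T_j-t_i}\bigg|_4^2 .
\end{equation}

\section{Proof of the minimax rate for the roughness}

\begin{proof}[Proof of Theorem~\ref{thm:H}(i)]
We first construct an estimator $\hat H(H')$ for a given $H'\in[H,1/2]$. Put
\[
 h=N^{-1/(2\beta+2H'+1)},\qquad h'=2^{\beta+1}h,\qquad\ell=h^{\beta+1},\qquad b=h^{1+H'/\beta}.
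\]
Then $\ell\ge N^{-(\beta+1)/(2\beta+1)}$ and $b\ge N^{-1/(2\beta)}$. With $\alpha=H$,
\[
 \nu\asymp h^{(\beta-1)/2+H'-3H'/(2\beta)},\qquad\rho\asymp h^{\beta/2+H},\qquad\delta h'/b\le Ch^{3/8}.
\]
By \eqref{eq:mesh} and $H'\ge H_-$, this \emph{fine tuning} is admissible, uniformly in $H$ and $H'$.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For $0\le l<\lfloor1/(4h)\rfloor$, let $\psi_l(t)=\psi(t/h-l)$ and $Z_l=\int\psi_ldW$. The $Z_l$ are independent centred normal variables of variance $h$.

\emph{Step 1: signs from long maturities.}
Fix a probability density $\phi_*\in C_c^\infty(1/4,1/2)$. Let $\varsigma_l\in\{-1,1\}$ be the sign of $\hat\Lambda(\psi_l,\phi_*)$, computed with the coarse tuning. By \eqref{eq:intro} and Corollary~\ref{cor:coarse} with $\tau=h$,
\[
 \hat\Lambda(\psi_l,\phi_*)=(Z_l+r_l)\int\phi_*k,\qquad r_l=O_*(h^{-1/2}M^{-\beta-1/2}).
\]
Since $M^{-\beta-1/2}\le N^{-5/14}$ and $h\ge N^{-1/5}$, we have $E|r_l|=o(h^{1/2})$. Also $\varsigma_lZ_l\ge|Z_l|-2|r_l|$. By the law of large numbers, with probability tending to one,
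\begin{equation}\label{eq:Z}
 Z_*:=\sum_l\varsigma_lZ_l\ge ch^{-1/2}.
\end{equation}

\emph{Step 2: the response at short maturities.}
Fix a probability density $\phi\in C_c^\infty(1,2)$ and let $\phi_i(x)=(2^ih)^{-1}\phi(x/(2^ih))$. With the fine tuning, define
\[
 \hat\mu_i=\sum_l\varsigma_l\hat\Lambda(\psi_l,\phi_i),\qquad0\le i\le\beta .
\]
The function $g=\partial_t[\psi_l(t)\phi_i(u-t)]$ satisfies $|g|\le Ch^{-2}$ and $|\partial_ug|\le Ch^{-3}$. Proposition~\ref{pro:main} with $\tau=h$ and $\lambda=1$ gives
\[
 \langle g,\E_1+\E_2\rangle=O_*(h^{\beta+H'-1/2}),\qquad\langle g,\E_3\rangle=O_*(h^{\beta+H}).
\]
The supports of the $\psi_l$ are separated by gaps of order $h\gg\ell$. The terms $\langle g,\E_1+\E_2\rangle$ for different $l$ therefore use disjoint sets of errors, all at lags below $2h'$. The signs use only errors at lags above $1/8$. Thus these terms are independent and centred given $\F_1$ and the signs. Apply \eqref{eq:MZ} to them, and the triangle inequality to the terms with $\E_3$. This yields
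\[
 \hat\mu_i=Z_*\int\phi_ik+O_*(h^{\beta+H-1}).
\]
Put $z_0=2^{H-1/2}$. By \eqref{eq:Z} and Taylor's formula for $L$ at zero,
\begin{equation}\label{eq:prony}
 \frac{\hat\mu_i}{Z_*h^{H-1/2}}=\sum_{j<\beta}a_jh^j(2^jz_0)^i+O_P(h^\beta),\qquad
 a_j=\frac{L^{(j)}(0)}{j!}\int\phi(y)y^{H-1/2+j}dy .
\end{equation}
Here $a_0\ge c$.

\emph{Step 3: elimination of $L$.}
Define polynomials $p_i$ by $\sum_{i=0}^\beta p_i(z)y^i=\prod_{j=0}^{\beta-1}(y-2^jz)$. Let $\hat z$ minimize the absolute value of
\[
 F(z)=\sum_{i=0}^\beta p_i(z)\,\hat\mu_i/\hat\mu_0
\]
over $[2^{-1/2},1]$, and set $\hat H(H')=1/2+\log_2\hat z$.

By \eqref{eq:prony}, $F(z_0)=O_P(h^\beta)$. Moreover, $F-F_0\to0$ in probability in $C^1[2^{-1/2},1]$, where $F_0(z)=\prod_{j<\beta}(z_0-2^jz)$. On this interval, $|F_0(z)|\ge(\sqrt2-1)^{\beta-1}|z-z_0|$. Hence, with probability tending to one,
\[
 c|\hat z-z_0|\le|F(\hat z)-F(z_0)|\le2|F(z_0)| .
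\]
We have shown that, uniformly over $H'\in[H,1/2]$,
\begin{equation}\label{eq:Hprime}
 \hat H(H')-H=O_P\big(N^{-\beta/(2\beta+2H'+1)}\big).
\end{equation}

\emph{Step 4: adaptation.}
Consider the grid $\{1/2-i/\log N:i\ge0\}\cap[H_-,1/2]$. Let $H^*$ be its smallest point not below $\min\{\hat H(1/2)+1/\log N,1/2\}$, and set $\hat H=\hat H(H^*)$. By \eqref{eq:Hprime} with $H'=1/2$, the point $H^*$ lies in $[H,H+3/\log N]$ with probability tending to one. This interval contains at most four grid points. At each of them, the rate in \eqref{eq:Hprime} is within a constant factor of $N^{-\beta/(2\beta+2H+1)}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}(ii)]
We change the exponent only near the origin, as is done for tail indices in \cite{HW}. Let $h=N^{-1/(2\beta+2H_0+1)}$ and $\varepsilon=\pm c_1h^\beta$, with the sign chosen so that $H_0+\varepsilon\in[H_-,1/2]$. Let $\varrho$ be smooth on $[0,\infty)$ and equal to $\log$ on $[1,\infty)$. Put
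\[
 k_0(x)=x^{H_0-1/2},\qquad k_1(x)=x^{H_0+\varepsilon-1/2}L_1(x),\qquad\log L_1(x)=-\varepsilon[\log h+\varrho(x/h)].
\]
The function $\log L_1$ tends to zero uniformly, and its derivatives of orders $1,\dots,\beta$ are bounded by $Cc_1$. So both kernels belong to $\mathcal K$ if $c_1$ is small.

The kernels coincide on $[h,1]$. On $(0,h)$ we have $|k_1-k_0|\le C|\varepsilon|(x/h)^{-H_-/2}k_0$, so $\|k_1-k_0\|_{L^2(0,1)}\le Cc_1h^{\beta+H_0}$. Drive both models by the same $W$, with $v\equiv1$. The forward variances agree at lags above $h$, and elsewhere they differ by $O_*(c_1h^{\beta+H_0})$. Since $nh\ge1$, \eqref{eq:TV} gives
\[
 \mathrm{TV}^2\le Cc_1^2h^{2\beta+2H_0}\sum_{i,j}\min\Big\{1,\frac h{T_j-t_i}\Big\}^2\le Cc_1^2Nh^{2\beta+2H_0+1}=Cc_1^2 .
\]
Choose $c_1$ so that $\mathrm{TV}\le1/2$. Under one of the two laws, any estimator then errs by at least $|\varepsilon|/2$ with probability at least $1/4$.
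\end{proof}

\section{Proof of the minimax rate for the kernel}

\begin{proof}[Proof of Theorem~\ref{thm:k}(i)]
We use the coarse tuning and put $\varepsilon=M^{-\beta-1/2}$. The target rate is $M^{-\beta}$. Fix $0\le\chi\in C_c^\infty(0,1)$ equal to one on $A$, and $\tau_0>0$ with $\tau_0+\max\operatorname{supp}\chi<1$. Let
\[
 c_0=\int\chi k,\qquad f=\chi k/c_0,\qquad f_\omega=\int_0^1f\,\mathrm e_\omega,\qquad\mathrm e_\omega(x)=e^{-2\pi\mathrm i\omega x},\quad\omega\in\mathbb Z .
\]
Then $c\le c_0\le C$ and $\sum_\omega(1+|\omega|)^{2\beta}|f_\omega|^2\le C$.

\emph{Step 1: the shape.}
Take nonzero real functions $\psi_1,\dots,\psi_5\in C_c^\infty(0,\tau_0)$ with disjoint supports. Put
\[
 \psi_{a,\omega}=\frac{(\psi_a\mathrm e_\omega)'}{1+|\omega|},\qquad Z_\omega=\Big(\int\psi_{a,\omega}dW\Big)_{a\le5}\in\mathbb C^5 .
\]
The coordinates of $Z_\omega$ are independent and Gaussian. Each has a real or imaginary part of variance at least $c$. Hence $P(|Z_\omega|\le y)\le Cy^5$. It follows that $E|Z_\omega|^{-4}\le C$, and that $\min_{|\omega|\le M}|Z_\omega|\ge M^{-1/2}$ with probability tending to one.

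Since $\int\psi_{a,\omega}=0$, \eqref{eq:intro} allows us to write, for $|\omega|\le M$,
\begin{align*}
 U_\omega&:=\big(\hat\Lambda(\psi_{a,\omega},\chi\mathrm e_\omega)\big)_a=c_0f_\omega Z_\omega+r_\omega,\\
 U'_\omega&:=\big(\hat\Lambda(\psi_{a,\omega},\chi)\big)_a=c_0Z_\omega+r'_\omega,
\end{align*}
where $r_\omega,r'_\omega$ are the errors $\hat\Lambda-\Lambda$. In the first test function the oscillations in $t$ cancel:
\[
 \psi_{a,\omega}(t)(\chi\mathrm e_\omega)(u-t)=\frac{\psi_a'(t)-2\pi\mathrm i\omega\psi_a(t)}{1+|\omega|}\,\chi(u-t)\,\mathrm e_\omega(u).
\]
Corollary~\ref{cor:coarse} therefore gives $r_\omega=O_*(\varepsilon)$ and $r'_\omega=O_*((1+|\omega|)\varepsilon)$. In particular,
\[
 E\max_{|\omega|\le M}|r'_\omega|^2\le CM^3\varepsilon^2\le CM^{-2}.
\]
With probability tending to one, $|U'_\omega|\ge c_0|Z_\omega|/2$ for all $|\omega|\le M$. On this event, $\hat f_\omega=(U'_\omega)^*U_\omega/|U'_\omega|^2$ satisfies
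\[
 |\hat f_\omega-f_\omega|\le C\,\frac{|r_\omega|+|f_\omega||r'_\omega|}{|Z_\omega|}.
\]
As $(1+|\omega|)|f_\omega|\le C$, the right side has second moment at most $C\varepsilon^2$. Let $\hat f=\operatorname{Re}\sum_{|\omega|\le M}\hat f_\omega\mathrm e_{-\omega}$. By Parseval's identity,
\begin{equation}\label{eq:shape}
 \|\hat f-f\|_{L^2(0,1)}^2=O_P(M\varepsilon^2)+O(M^{-2\beta})=O_P(M^{-2\beta}).
\end{equation}

\emph{Step 2: the scale.}
Partition $A$ into finitely many intervals of a small fixed length $\lambda_0$, and choose a smooth probability density $\phi_j$ supported in each. Let $\mathsf F$ be the matrix with rows $(\int\phi_jf,\int\phi_jf^2)$. Let $x_1,x_2$ be a minimizer and a maximizer of $f$ on $A$. The corresponding rows have determinant
\[
 f(x_1)f(x_2)\big(f(x_2)-f(x_1)\big)+O(\lambda_0).
\]
For small $\lambda_0$, the least singular value of $\mathsf F$ is thus bounded below on $\mathcal K_A$. Take $\psi_0\in C_c^\infty(0,\tau_0)$ with integral one. By \eqref{eq:intro},
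\[
 \big(\Lambda(\psi_0,\phi_j)\big)_j=\mathsf F\begin{pmatrix}c_0\int\psi_0dW\\-c_0^2/2\end{pmatrix}.
\]
Replace $\Lambda$ by $\hat\Lambda$ and $f$ by $\hat f$. By Corollary~\ref{cor:coarse} and \eqref{eq:shape}, the left side and the matrix change by $O_P(M^{-\beta})$. Write the second coordinate of the least squares solution as $-\hat c_0^2/2$ with $\hat c_0>0$. Then $\hat c_0-c_0=O_P(M^{-\beta})$, and $\hat k=\hat c_0\hat f$ has the required rate on $A$.
\end{proof}

A perturbation of $k$ on $A$ creates oscillations in the forward variance curve. These later reach short lags, where the quotes are most precise. The next proof hides them in the initial curve.

\begin{proof}[Proof of Theorem~\ref{thm:k}(ii)]
Let $k_0(x)=x^{H_--1/2}$, $M'=\lfloor M(x_+-x_-)\rfloor$ and $0\ne\Phi\in C_c^\infty(0,1)$. Put
\[
 \varphi_j(x)=c_1M^{-\beta}\Phi'\big(M(x-x_-)-j+1\big),\qquad k_\iota=k_0+\sum_{j=1}^{M'}\iota_j\varphi_j,\quad\iota\in\{0,1\}^{M'} .
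\]
For small $c_1$, all $k_\iota$ belong to $\mathcal K_A$.

\emph{Step 1: a prior for the initial curve.}
Take an orthonormal basis $(\vartheta_{l,i})_{l\ge0,i}$ of $L^2(\mathbb R)$ of compactly supported $C^{\beta+2}$ wavelets, with the scaling functions included at level zero. We use the standard inequality \cite{Me}
\[
 \sum_{l,i}2^{2lp}\Big(\int a\,\vartheta_{l,i}\Big)^2\le C\|a\|_{W^{p,2}(\mathbb R)}^2,\qquad p=\beta,\ \beta+1 .
\]
Let $U_{l,i}$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Let $\mathsf p$ be the law of the restriction to $[0,1]$ of
\[
 \log v=\sum_{l,i}\tau_lU_{l,i}\vartheta_{l,i},\qquad\tau_l=c_2\,2^{-l(\beta+1/2)}\min\{2^l/M,\,M/2^l\}^{1/2}.
\]
The last factors have a bounded sum over $l$, so $\|\log v\|_{C^\beta}\le Cc_2$. Fix $c_2$ so that $v\in\mathcal V$.

The square root of the density of $U_{l,i}$ belongs to $W^{1,2}(\mathbb R)$. The squared Hellinger distance between this density and its translate by $y$ is therefore at most $Cy^2$. Squared Hellinger distances are subadditive over products, and $\tau_l^{-2}\le C(M2^{2l\beta}+M^{-1}2^{2l(\beta+1)})$. For $a\in C_c^\infty(\mathbb R)$, the law $\mathsf p_a$ of $\log v-a$ thus satisfies
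\begin{equation}\label{eq:prior}
 \mathrm{TV}(\mathsf p,\mathsf p_a)^2\le C\big(M\|a\|_{W^{\beta,2}}^2+M^{-1}\|a\|_{W^{\beta+1,2}}^2\big).
\end{equation}
Let $P_\iota$ be the law of the panel when the kernel is $k_\iota$ and $\log v$ is drawn from $\mathsf p$, independently of $W$ and the errors.

\emph{Step 2: neighbouring hypotheses.}
Suppose that $\iota$ and $\iota'$ differ only in that $\iota_j=0$ and $\iota'_j=1$. Put $\varpi=k_{\iota'}^2-k_\iota^2=2k_0\varphi_j+\varphi_j^2$. With a fixed $\chi_1\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, define
\[
 a(u)=\chi_1(u)\Big[\int_0^1\varphi_j(u-s)dW_s-\frac12\int_{-\infty}^u\varpi\Big].
\]
The It\^o isometry gives $E\|a\|_{W^{p,2}}^2\le Cc_1^2M^{2(p-\beta)-1}$. Let $P'$ be the law of the panel with kernel $k_{\iota'}$ and initial curve $ve^{-a}$. Applying \eqref{eq:prior} conditionally on $W$ yields $\mathrm{TV}(P_{\iota'},P')\le Cc_1$.

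The logarithmic field of $(k_{\iota'},ve^{-a})$ minus that of $(k_\iota,v)$ is
\[
 \Delta(t,u)=-\int_t^u\varphi_j(u-s)dW_s+\frac12\int_0^{u-t}\varpi=O_*(c_1M^{-\beta-1/2}).
\]
It vanishes at lags below $x_-$. The primitive of $\varphi_j$ has $L^2$ norm $O(c_1M^{-\beta-3/2})$. The primitive of $\varpi$ is $O(c_1M^{-\beta-1})$ on an interval of length $1/M$. Elsewhere it is $O(c_1M^{-\beta-2})$, because $\int\varphi_j=0$. Consequently,
\[
 \bar\Delta(t,u):=\int_t^u\Delta(t,u')\,du'=O_*(c_1M^{-\beta-3/2}).
\]
Expanding $e^\Delta$ and integrating by parts, we find that the two surfaces differ by
\[
 \int_t^TV_t^u(e^\Delta-1)du=V_t^T\bar\Delta(t,T)-\int_t^T\bar\Delta\,\partial_uV_t^u\,du+O_*(c_1^2M^{-2\beta-1}).
\]
Only lags above $x_-$ contribute. By Lemma~\ref{lem:field}(ii), the difference is $O_*(c_1M^{-\beta-3/2})$, and it is zero for $T-t\le x_-$. Now \eqref{eq:TV} gives $\mathrm{TV}(P_\iota,P')^2\le Cc_1^2NM^{-2\beta-3}\le Cc_1^2$. For small $c_1$, we obtain $\mathrm{TV}(P_\iota,P_{\iota'})\le1/2$.

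\emph{Step 3: conclusion.}
We use Assouad's argument \cite{Ts}. Let $\iota$ be uniformly distributed, and let $k_{\hat\iota}$ be a hypothesis nearest to $\tilde k$ in $L^2(A)$. By Step 2, each coordinate of $\hat\iota$ is wrong with probability at least $1/4$. Hence at least $M'/8$ coordinates are wrong with probability at least $1/8$. On this event,
\[
 \|\tilde k-k_\iota\|_{L^2(A)}\ge\tfrac12\|k_{\hat\iota}-k_\iota\|_{L^2(A)}\ge cM^{-\beta}.
\]
The prior is carried by $\mathcal K_A\times\mathcal V$, so the assertion follows.
\end{proof}

\section{Proof of efficiency}

The assumptions of Theorem~\ref{thm:eff} are in force. The symbols $k,X,V,I$ refer to $(\theta_0,v)$.

Fix a nonzero $0\le\chi\in C_c^\infty(0,1)$. For $G\in C_c^\infty(\T)$, define
\[
 Q_\theta G(t,u)=G(t,u)-\frac{\int k_\theta(x)G(t,t+x)\,dx}{\int k_\theta(x)\chi(x/(1-t))\,dx}\,\chi\Big(\frac{u-t}{1-t}\Big).
\]
Then $Q_\theta G\in C_c^\infty(\T)$, and $\int k_\theta(u-t)Q_\theta G(t,u)du=0$ for all $t$.

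Choose a sequence $G^1,G^2,\dots$ whose linear span is dense in $C_c^\infty(\T)$. Put $G^l_\theta=Q_\theta G^l$ and $g^l_\theta=\partial_tG^l_\theta$. After inserting zero terms and rescaling, we may assume that $G^l_\theta$ is supported in $\T(1/l,1)$. We may also assume that its derivatives of order at most three in $(t,u)$ and two in $\theta$ are bounded by $2^{-l}$. Define
\[
 \Psi_l(\theta)=\langle g^l_\theta,X\rangle-\frac12\langle G^l_\theta,k_\theta(u-t)^2\rangle,\qquad
 e_l(t,u)=-I_t^u\,\partial_u\big(g^l_{\theta_0}/V_t^u\big).
\]
Almost surely, $\Psi=(\Psi_l)$ is a $C^2$ map from $\Theta$ to $\ell^2$, and $\mathsf Ef=(\langle e_l,f\rangle)_l$ defines a Hilbert--Schmidt operator from $L^2(\T)$ to $\ell^2$. Integration by parts in $u$ gives
\begin{equation}\label{eq:adjoint}
 \langle e_l,\mathsf Ay\rangle=\langle g^l_{\theta_0},y\rangle,\qquad y\in L^2(\T).
\end{equation}

The next lemma shows that these estimating functions lose no information, although each of them avoids the diagonal.

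\begin{lem}\label{lem:complete}
Almost surely, the closed linear span of the $e_l$ is $\mathcal N^\perp$.
\end{lem}

\begin{proof}
By \eqref{eq:adjoint}, $\langle e_l,\mathsf Ay_{a,w}\rangle=-\langle G^l_{\theta_0},k(u-t)w(t)\rangle=0$. So $e_l\in\mathcal N^\perp$.

For the converse, fix a path as in Lemma~\ref{lem:field}(i). In this proof constants may depend on the path, and $V\asymp1$, $I\asymp x$. Put
\[
 \|G\|_\circ=\|G/x\|+\|\partial_tG\|+\|x\,\partial_u\partial_tG\| .
\]
Since $x\partial_uX$ is bounded, $\|I\partial_u(\partial_tG/V)\|\le C\|G\|_\circ$.

\emph{Step 1: representation.}
Let $e\in\mathcal N^\perp$ and set
\[
 g(t,u)=\mathsf A^*e(t,u)=V_t^u\int_u^1\frac{e(t,T)}{I_t^T}\,dT,\qquad G(t,u)=\int_0^tg(s,u)\,ds .
\]
Then $e=-I\partial_u(g/V)$. Both $g$ and $x\partial_ug=g\,x\partial_uX-xVe/I$ belong to $L^2(\T)$.

Orthogonality to the $\mathsf Ay_{a,0}$ gives $\int_0^ug(s,u)ds=0$ for almost every $u$. Thus $G=-\int_t^ug(s,u)ds$, and Hardy's inequality in $t$ gives $G/x\in L^2$. The dual Hardy inequality, applied to $\partial_uG=\int_0^t\partial_ug\,ds$, gives $\|\partial_uG\|\le2\|x\partial_ug\|$. Orthogonality to the $\mathsf Ay_{0,w}$ gives
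\begin{equation}\label{eq:constraint}
 \int_t^1k(u-t)G(t,u)\,du=0\quad\text{for almost every }t .
\end{equation}
It suffices to approximate $G$ in $\|\cdot\|_\circ$ by elements of $Q_{\theta_0}C_c^\infty(\T)$.

\emph{Step 2: smooth approximation.}
Let $\chi_0$ be smooth, zero near zero, and equal to one on $[1,\infty)$. By the product rule,
\[
 \|G-G\chi_0(x/\varepsilon)\|_\circ\le C\big\|\mathbf 1_{\{x\le\varepsilon\}}\big(|G/x|+|\partial_tG|+|\partial_uG|+|x\partial_u\partial_tG|\big)\big\|,
\]
which tends to zero with $\varepsilon$. Extend $\tilde G=G\chi_0(x/\varepsilon)$ by zero to the plane. It vanishes near the diagonal and at $t=0$, and both $\tilde G$ and $\partial_t\tilde G$ vanish at $u=1$. Hence $\tilde G$, $\partial_t\tilde G$ and $\partial_u\partial_t\tilde G$ belong to $L^2(\mathbb R^2)$. For small $\varepsilon'>0$, the translate $\tilde G(t-\varepsilon',u+\varepsilon')$ has compact support in $\T$. Mollifying it, we obtain $G_\iota\in C_c^\infty(\T)$ with $\|G_\iota-G\|_\circ\to0$.

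\emph{Step 3: restoring the constraint.}
Write $y=1-t$. Integrating Assumption~\ref{P}(i) gives
\[
 c(x/y)^{1/2-\alpha}\le k(x)/k(y)\le C(x/y)^{\alpha-1/2},\qquad x\le y .
\]
It follows that $\int_0^y(k^2+x^2k'^2)dx\le Cyk(y)^2$. It also follows that the denominator $\Gamma_0(t)$ in $Q_{\theta_0}$ satisfies $\Gamma_0\asymp yk(y)$ and $|\Gamma_0'|\le Ck(y)$.

For $F\in C_c^\infty(\T)$, the numerator is $\Gamma=\int k(u-t)F\,du$, and $\Gamma'=\int(k\,\partial_tF-k'F)du$. By Cauchy--Schwarz,
\[
 |\Gamma'|^2+|\Gamma/y|^2\le Cyk(y)^2\int_t^1\big(|\partial_tF|^2+|F/x|^2\big)du .
\]
On the support of $F-Q_{\theta_0}F$ we have $x\asymp y$. Each of the three functions in $\|F-Q_{\theta_0}F\|_\circ$ is therefore at most $C(|\Gamma'|+|\Gamma|/y)/(yk(y))$. Squaring and integrating gives $\|Q_{\theta_0}F\|_\circ\le C\|F\|_\circ$.

So $Q_{\theta_0}G_\iota$ is a Cauchy sequence for $\|\cdot\|_\circ$. By \eqref{eq:constraint}, the numerators associated with $G_\iota$ tend to zero in $L^2(0,1)$. The limit is therefore $G$.
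\end{proof}

\begin{lem}\label{lem:ident}
Almost surely, $\theta_0$ is the only zero of $\Psi$, the derivative $\nabla\Psi(\theta_0)=-\mathsf ES$ is injective, and $\I$ is positive definite.
\end{lem}

\begin{proof}
By \eqref{eq:identity},
\begin{equation}\label{eq:Psi}
 \Psi_l(\theta)=-\int\Big(\int G^l_\theta\,k\,du\Big)dW+\frac12\langle G^l_\theta,k^2-k_\theta^2\rangle,
\end{equation}
where kernels are evaluated at $u-t$. This vanishes at $\theta_0$.

Suppose that $\Psi(\theta)=0$. By density, the right side of \eqref{eq:Psi} vanishes when $G^l_\theta$ is replaced by any $G\in C_c^\infty(\T)$ with $Q_\theta G=G$. Take $G=\psi(t)\phi(u-t)$, where $\phi\in C_c^\infty(0,1)$, $\int\phi k_\theta=0$, and $\psi$ is supported close to zero. Then
\[
 \int\phi k\int\psi\,dW=\frac12\int\phi(k^2-k_\theta^2)\int\psi .
\]
As $W$ is affine on no interval, we can choose $\psi$ with $\int\psi=0$ and $\int\psi\,dW\ne0$. Hence $\int\phi k=0$ for all such $\phi$, and $k=ck_\theta$ for some $c>0$. Choosing $\int\psi\neq0$ now gives $(c^2-1)\int\phi k_\theta^2=0$. Since $k_\theta=k/c$ is not constant, $k_\theta^2$ is not proportional to $k_\theta$. So $c=1$ and $\theta=\theta_0$.

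Differentiating $\int G^l_\theta k_\theta\,du=0$ gives $\int(\nabla_\theta G^l_{\theta_0})k\,du=-\int G^l_{\theta_0}\dot k\,du$. By \eqref{eq:Psi}, the argument of Proposition~\ref{pro:identity}, and \eqref{eq:adjoint},
\[
 \nabla\Psi_l(\theta_0)=\int\Big(\int G^l_{\theta_0}\dot k\,du\Big)dW-\langle G^l_{\theta_0},k\dot k\rangle=-\langle g^l_{\theta_0},\dot X\rangle=-\langle e_l,S\rangle .
\]
Suppose that $\nabla\Psi(\theta_0)z=0$, and put $f=z^\top\dot k$. As above,
\[
 \int\phi f\int\psi\,dW=\int\phi kf\int\psi\qquad\text{whenever }\int\phi k=0 .
\]
The same two choices of $\psi$ give first $f=ck$ and then $c=0$. Hence $z=0$ by Assumption~\ref{P}(iii). Finally, $z^\top\I z=0$ means that $z^\top S\in\mathcal N=\ker\mathsf E$, which forces $z=0$.
\end{proof}

We now define the estimator. It is a one-step method of moments estimator with a regularized weight, in the manner of \cite{CF}. Let $J=\lceil\log^2N\rceil$ and use the tuning
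\[
 h=1/J,\qquad h'=1,\qquad\ell=b^\beta=N^{-1/2-c_1}.
\]
Since $\beta\ge6$, we have $\delta/b\le CN^{-1/24+c_1}$. By \eqref{eq:mesh}, we can fix $c_1\in(0,1/24)$ so small that the tuning is admissible.

For $l\le J$, define $\hat\Psi_l$ by replacing $X$ with $\hat X$ in the definition of $\Psi_l$. For $l>J$, put $\hat\Psi_l=0$. Let $\check\theta$ be a measurable minimizer of $|\hat\Psi|_{\ell^2}$ over $\Theta$. With $\hat V=\hat V_1\vee N^{-1}$, put
\[
 \hat e_l=-\hat I_1\Big(\frac{\partial_ug^l_{\check\theta}}{\hat V}-\frac{g^l_{\check\theta}\,\partial_u\hat V_1}{\hat V^2}\Big)\mathbf 1_{\{l\le J\}},\qquad\hat\Sigma=\big(\langle\hat e_l,\hat e_{l'}\rangle\big)_{l,l'} .
\]
Finally, let $\hat D=\nabla\hat\Psi(\check\theta)$ and $\hat\Omega=(\hat\Sigma+1/\log N)^{-1}$, and set
\[
 \hat\I=\hat D^\top\hat\Omega\hat D,\qquad\hat\theta=\check\theta-\hat\I^{-1}\hat D^\top\hat\Omega\,\hat\Psi(\check\theta).
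\]
For the analysis, write $\mathbf e_{ij}=(e_l(t_i,T_j))_l\in\ell^2$ and
\[
 \Sigma=\mathsf{EE}^*,\qquad\Xi_N=N^{-1/2}\sum_{i,j}\mathbf e_{ij}\xi_{ij},\qquad\Sigma_N=N^{-1}\sum_{i,j}\mathbf e_{ij}\mathbf e_{ij}^\top .
\]

\begin{lem}\label{lem:approx}
Let the data be generated by $(\theta_N,v_N)\in\mathcal U_N(C)$. In the $\ell^2$ and operator norms,
\begin{enumerate}
\item[(i)] $\sup_\Theta|\nabla^i(\hat\Psi-\Psi)|=O_P(N^{-c})$ for $i=0,1,2$;
\item[(ii)] $\sqrt N\,\hat\Psi(\theta_N)=\sigma\Xi_N+O_P(N^{-c})$, and $\Xi_N=O_P(1)$;
\item[(iii)] $\check\theta-\theta_N=O_P(N^{-1/2})$;
\item[(iv)] $\Sigma_N-\Sigma$ and $\hat\Sigma-\Sigma$ are $O_P(N^{-c})$.
\end{enumerate}
\end{lem}

\begin{proof}
Powers of $1/h$ are logarithmic in $N$ and are absorbed in $N^{-c}$. The coordinates $l>J$ are negligible because of the factors $2^{-l}$.

Let $X_N$ be the field generated by $(\theta_N,v_N)$. Assumption~\ref{P}(ii) gives $X_N-X=O_*(N^{-1/2})$. On $[h/2,1]$, the difference $k_{\theta_N}-k$ is $O(N^{-1/2}h^{-1})$ and its second derivative is $O(h^{-3})$. By interpolation, its first derivative is $O(N^{-1/4}h^{-2})$. Thus $\partial_u(X_N-X)=O_*(N^{-c})$ at lags above $h/2$.

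(i) By Proposition~\ref{pro:main}, $\hat X-X=O_*(N^{-c})$ on $\T(h,1)$. Integrate this bound against $|\nabla_\theta^ig^l_\theta|\le C2^{-l}$.

(ii) Lemma~\ref{lem:field}(ii) gives
\begin{equation}\label{eq:el}
 e_l(t,u)=O_*(2^{-l}),\qquad e_l(t,u)-e_l(t',u')=O_*\big(l^C2^{-l}(|t-t'|^{1/2}+|u-u'|)\big).
\end{equation}
In particular, $\Xi_N=O_P(1)$. For $l\le J$, \eqref{eq:identity} applied to $X_N$ gives $\hat\Psi_l(\theta_N)=\langle g^l_{\theta_N},\hat X-X_N\rangle$. By Proposition~\ref{pro:main}, the terms $\E_2$ and $\E_3$ contribute
\[
 O_*\big(2^{-l}[N^{-1/2}\delta/b+\ell/h+b^\beta]\big)=O_*(2^{-l}N^{-1/2-c}).
\]
Consider the coefficient $\epsilon_{ij}$ in \eqref{eq:linear}. Its factors are evaluated within distance $\ell$ of $t_i$ and within distance $b$ of $T_j$. Lemma~\ref{lem:field}(ii) and the comparison of $X_N$ with $X$ show that $\epsilon_{ij}=e_l(t_i,T_j)+O_*(2^{-l}N^{-c})$. Now apply \eqref{eq:MZ} and sum over $l$.

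(iii) By (ii), $|\hat\Psi(\check\theta)|\le|\hat\Psi(\theta_N)|=O_P(N^{-1/2})$. By (i), compactness and Lemma~\ref{lem:ident}, $\check\theta\to\theta_0$ in probability. Therefore
\[
 \hat\Psi(\check\theta)-\hat\Psi(\theta_N)=\big(\nabla\Psi(\theta_0)+o_P(1)\big)(\check\theta-\theta_N),
\]
and injectivity of $\nabla\Psi(\theta_0)$ gives the rate.

(iv) The entries of $\Sigma_N$ are Riemann sums for those of $\Sigma$, so \eqref{eq:el} gives the first bound. For the second, note that the analogues of \eqref{eq:Poisson} hold for $K_b$ and $K_b''$. Combine them with \eqref{eq:MZ} and Taylor's formula in $L^p$, using Lemma~\ref{lem:field}(ii). On $\T(h,1)$ and for $i=0,1,2$, this gives
\[
 \partial_u^i(\hat I_1-I)=O_*\big(\nu/b+h^{-2}(b+\ell^{1/2})+N^{-c}\big)=O_*(N^{-c}).
\]
Hence $P(\hat V_1<V/2)=O(N^{-p})$ for every $p$, and so $1/\hat V=O_*(1)$. Together with (iii), these bounds yield $\sum_l\|\hat e_l-e_l\|^2=O_P(N^{-c})$, which proves the claim.
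\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(i)]
Let $\Omega_N=(\Sigma+1/\log N)^{-1}$ and $\Pi_N=\mathsf E^*\Omega_N\mathsf E$. By the spectral theorem, $\Pi_N$ converges strongly to the projection onto $(\ker\mathsf E)^\perp$. By Lemma~\ref{lem:complete}, this projection is $\Pi$.

The operators $\Omega_N$ and $\hat\Omega$ have norm at most $\log N$. By Lemma~\ref{lem:approx} and the resolvent identity, $\hat\Omega-\Omega_N$ and $\hat D+\mathsf ES$ are $O_P(N^{-c})$. Therefore
\[
 \hat\I=\iint S(\Pi_NS)^\top+o_P(1)\longrightarrow\I\quad\text{in probability}.
\]
Taylor's formula gives $\hat\Psi(\check\theta)=\hat\Psi(\theta_N)+\hat D(\check\theta-\theta_N)+O_P(1/N)$. Inserting this in the definition of $\hat\theta$, we obtain
\[
 \sqrt N(\hat\theta-\theta_N)=\sigma\hat\I^{-1}(\mathsf ES)^\top\Omega_N\Xi_N+o_P(1).
\]
Given $\F_1$, the vector $(\mathsf ES)^\top\Omega_N\Xi_N$ is a sum of independent centred terms. Its conditional covariance is
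\[
 (\mathsf ES)^\top\Omega_N\Sigma_N\Omega_N\mathsf ES=\iint(\Pi_NS)(\Pi_NS)^\top+o_P(1)\longrightarrow\I .
\]
By \eqref{eq:el}, the conditional fourth moments of the terms sum to $O_P(N^{-1}\log^4N)$. By Lyapunov's theorem, the conditional characteristic function converges in probability to that of a centred normal law with covariance $\I$. This implies $\F_1$-stable convergence, and the assertion follows.
\end{proof}

We use the following form of the local asymptotic minimax theorem \cite{Je,LY}. Consider experiments indexed by $\mathbf z\in\mathbb R^{q'}$. Suppose that, for bounded sequences $\mathbf z$, the log-likelihood ratios with respect to $\mathbf z=0$ are $\mathbf z^\top\Delta_N-\frac12\mathbf z^\top\Gamma_N\mathbf z+o_P(1)$. Suppose also that $(\Delta_N,\Gamma_N)\to(\Gamma^{1/2}Z',\Gamma)$ in law, where $\Gamma$ is almost surely positive definite and $Z'$ is an independent standard normal vector. Then, for losses as in Theorem~\ref{thm:eff} and any estimators $\tilde{\mathbf z}_N$,
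\begin{equation}\label{eq:LAM}
 \lim_{C\to\infty}\liminf_{N\to\infty}\sup_{|\mathbf z|\le C}E_{\mathbf z}\mathcal L(\tilde{\mathbf z}_N-\mathbf z)\ge E\mathcal L(\Gamma^{-1/2}Z').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(ii)]
Fix an integer $p$. Let $\mathbf z=(z,a,w)$, where $z\in\mathbb R^q$ and $a,w$ are polynomials of degree at most $p$. Consider an auxiliary experiment in which one observes $W$ and the panel generated by the parameter $\theta_0+z/\sqrt N$, the initial curve $ve^{a/\sqrt N}$ and the driving path $W+N^{-1/2}\int_0^\cdot w$.

By the Cameron--Martin formula, replacing $w$ by zero changes the law of the panel alone by $O(N^{-1/2})$ in total variation, uniformly for bounded $\mathbf z$. Since $\mathcal L$ is bounded, a lower bound for estimating $z$ in the auxiliary experiment is also a lower bound in the original one.

By Assumption~\ref{P}(ii), the logarithmic field at $\mathbf z$ is
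\[
 X+N^{-1/2}(z^\top\dot X+y_{a,w})+O_*(1/N),
\]
uniformly in $(t,u)$. The logarithm of the conditional mean of $Y_{ij}$ thus changes by
\[
 \Delta_{ij}=N^{-1/2}f_{\mathbf z}(t_i,T_j)+O_*(1/N),\qquad f_{\mathbf z}=z^\top S+\mathsf Ay_{a,w}=O_*(1).
\]
For gamma errors, the log-likelihood ratio under $\mathbf z=0$ is
\begin{align*}
 &\frac1\sigma\sum_{i,j}\xi_{ij}(1-e^{-\Delta_{ij}})-\frac1{\sigma^2}\sum_{i,j}(e^{-\Delta_{ij}}-1+\Delta_{ij})\\
 &\qquad=\frac1{\sigma\sqrt N}\sum_{i,j}f_{\mathbf z}(t_i,T_j)\xi_{ij}-\frac1{2\sigma^2N}\sum_{i,j}f_{\mathbf z}(t_i,T_j)^2+o_P(1).
\end{align*}
The field $f_{\mathbf z}$ is bounded and continuous as a map from $\T$ to $L^2(P)$. Hence $N^{-1}\sum f_{\mathbf z}(t_i,T_j)^2\to\|f_{\mathbf z}\|^2$ in probability. Lyapunov's theorem, applied conditionally on $W$, gives the required mixed normal limit, with $\mathbf z^\top\Gamma\mathbf z=\sigma^{-2}\|f_{\mathbf z}\|^2$.

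The matrix $\Gamma$ is positive definite. Indeed, $f_{\mathbf z}=0$ forces $z=0$ by Lemma~\ref{lem:ident}. Then $y_{a,w}=0$ because $\mathsf A$ is injective, and so $a=w=0$.

The block of $\Gamma^{-1}$ belonging to $z$ is $\sigma^2\I_p^{-1}$. Here $\I_p$ is the Gram matrix of the residuals of $S$ after projection on the $\mathsf Ay_{a,w}$ with $a,w$ of degree at most $p$. Applying \eqref{eq:LAM} to a loss that depends only on $z$ gives the lower bound $E\mathcal L(\sigma\I_p^{-1/2}Z)$. As $p\to\infty$, $\I_p\to\I$ almost surely. Dominated convergence completes the proof.
\end{proof}

\end{document}
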